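\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Dgm}{Dgm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\coker}{coker}

\title{Sharp Stability Bounds for the Persistent Homology\\ of Multiscale Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering $N$ elements at several resolutions gives a sequence of partitions that need not be hierarchical. The Multiscale Clustering Filtration (MCF) of Schindler and Barahona summarises such a sequence by persistence diagrams. Their stability theorem, like the cellular theorem of Skraba and Turner on which it rests, bounds the Wasserstein distance between $k$-dimensional diagrams by a sum of order $N^{k+2}$ terms. We prove a bound that holds for every pair of sequences and is never larger than either. It implies that all but $4N\binom{w-1}{k}$ terms of the cellular sum can be deleted. Here $w$ is the largest number of mutually non-nested clusters with a common element, so $w$ is at most the total number of partitions. We also show that the diagrams are Lipschitz under perturbations of individual elements and under changes of individual cluster labels, with constants independent of $N$. For $k\ge1$, the optimal constant for an element is exactly $\binom{w-1}{k}+\binom{w}{k+1}$, and the optimal constant for uniform perturbations is asymptotically $2N\binom{w-1}{k}$. Finally, we determine the worst-case distance for every prescribed pattern of errors, exactly when $w$ is unrestricted and up to a factor independent of $N$ when $w$ is bounded.
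\end{abstract}

\section{Introduction}

Many clustering algorithms have a resolution parameter, and varying it produces a sequence of partitions in which clusters can split as well as merge. To describe such a sequence as a whole, \citet{SB23} introduced the \emph{Multiscale Clustering Filtration} (MCF). Its persistence diagrams (PDs) record when inconsistencies between cluster assignments appear and when they disappear.

Computed partitions vary with noise in the data and with the random choices of the optimiser, so one needs to know how far the PDs can move. The available bounds charge for every tuple of elements whose merge time changes. A single misplaced element can alter about $N^{k+1}$ tuples, which makes these bounds very large on large datasets. We show that the true sensitivity is governed by the number of non-nested clusters that meet at an element, whatever the sizes of those clusters.

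\subsection{Problem Definition}\label{sec:problem}

Let $X$ be a set of $N$ elements. For $C\subseteq X$, let $\Delta C$ be the simplicial complex of non-empty subsets of $C$. We write $\hat0$ for the partition into singletons and $\hat1=\{X\}$.

\begin{definition}[MCF; \citealp{SB23}]
A \emph{sequence of partitions} $\theta$ has change points $t_1<\dots<t_M$ and assigns a partition of $X$ to each scale $t\ge t_1$. It is constant on each $[t_m,t_{m+1})$ and on $[t_M,\infty)$, and partitions may repeat. Its \emph{MCF} is the filtration by sublevel sets of
\[
f(\sigma):=\min\{t\ge t_1 \mid \sigma\subseteq C\text{ for some }C\in\theta(t)\},\qquad \sigma\in\Delta X,
\]
where $\min\emptyset=\infty$. Its \emph{joint first-merge times} are $D_{\theta,j}(x_0,\dots,x_j):=f(\{x_0,\dots,x_j\})$.
\end{definition}

Throughout, $\eta$ is a second sequence of partitions of $X$, with $M'$ change points and function $g$. We fix a coefficient field, a dimension $k\ge0$ and an exponent $1\le q<\infty$, and we set $\infty-\infty:=0$. The Wasserstein distance $W_q(f,g)$ between the $k$-dimensional PDs is given by
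\[
W_q(f,g)^q:=\min_\phi\sum_{p\in\Dgm_k(f)}\|p-\phi(p)\|_q^q .
\]
Here $\phi$ runs over the bijections $\Dgm_k(f)\to\Dgm_k(g)$, and both PDs contain the diagonal with infinite multiplicity.

Let $\Sigma\subseteq\Delta X$ be the set of the $\binom{N+1}{k+2}$ simplices of dimension $k$ or $k+1$. The stability theorem of \citet[Section~2.2]{SB23} assumes that the two MCFs end in the same complex, and is the outer inequality in
\begin{equation}\label{eq:old}
W_q(f,g)^q\;\le\;\sum_{\sigma\in\Sigma}|f(\sigma)-g(\sigma)|^q\;\le\;\frac{1}{(k+1)!}\,\|D_{\theta,k+1}-D_{\eta,k+1}\|_q^q .
\end{equation}
The first inequality is the Cellular Wasserstein Stability Theorem of \citet{ST20}, and we call the middle term the \emph{cellular sum}. Our goal is to improve on the cellular sum and to find the correct dependence on $N$.

\begin{remark}
If the final complexes differ, $W_q(f,g)$ can be infinite. In that case one can compare the truncations $f_T:=\min(f,T)$ and $g_T:=\min(g,T)$ for a scale $T$ beyond all change points. This amounts to appending $\hat1$ to both sequences at scale $T$.
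\end{remark}

\subsection{Contributions and Outline}

In Section~\ref{sec:width} we define the \emph{width} $w\le M+M'$ of a pair of sequences and the \emph{capacity} of a set of simplices. Our main result, Theorem~\ref{thm:main}, replaces the number of perturbed simplices in the cellular sum by their capacity (Section~\ref{sec:main}). It needs no hypothesis on the sequences, implies \eqref{eq:old}, and reduces the cellular sum to at most $4N\binom{w-1}{k}$ of its terms. In Section~\ref{sec:elements} we prove bounds with one term per element and with one term per changed label. Section~\ref{sec:optimal} gives matching lower bounds. In particular, for $k\ge1$, a bounded number of partitions and errors of size at most $\epsilon$, the worst case of $W_q^q$ has order $N\epsilon^q$, whereas \eqref{eq:old} gives order $N^{k+2}\epsilon^q$.

\subsection{Related Work}

Bottleneck stability of PDs is due to \citet{CEH07}. The strongest earlier Wasserstein bound that we know of for arbitrary pairs of MCFs is the cellular sum. \citet{ST20} prove it by following the points of the PD along a linear interpolation, in the manner of the vineyards of \citet{CEM06}. We use the same strategy with different interpolations.

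Deaths in a PD correspond to minimal spanning acycles, and births to their complements \citep{HS17,STY20}. This is the source of the rank functions in our capacity. Decomposing a complex by the lower links of its vertices is a standard device of piecewise-linear Morse theory \citep{EH10}. We combine it with the chain decomposition theorem of \citet{Dil50} and the functorial nerve theorem \citep{BKRR23}.

The number of maximal simplices through a vertex was used to measure the size of data structures by \citet{BK18}. Extremal persistence of flag complexes was studied by \citet{BB25}. For the MCF, \citet[Section~2.4]{SB23} showed that non-zero $k$-dimensional homology requires $k+1$ mutually non-nested clusters with a common element. That result suggested our definition of width. The later two-parameter extension of the MCF \citep{SB25} treats stability under changes of the persistence module, whereas we measure changes in the partitions themselves.

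We compare our bounds with the earlier ones in Section~\ref{sec:discussion}.

\section{Sharp Stability of the MCF}

Appendix~\ref{app:symbols} lists the main symbols, and Appendix~\ref{app:background} states the standard results that we use.

\subsection{Width and Capacity}\label{sec:width}

We start with a local measure of how far the two sequences are from a common hierarchy.

\begin{definition}[Width]\label{def:width}
Let $\mathcal C$ consist of $X$ and all clusters that occur in $\theta$ or in $\eta$. The \emph{width} $w(x)$ of $x\in X$ is the largest number of members of $\mathcal C$ that contain $x$ and are pairwise incomparable under inclusion. We put $w:=\max_x w(x)$ and, for $S\subseteq X$,
\[
b(S):=\sum_{x\in S}\binom{w(x)-1}{k},\qquad d(S):=\sum_{x\in S}\binom{w(x)}{k+1},\qquad B:=b(X)\le N\binom{w-1}{k}.
\]
\end{definition}

\begin{remark}
An element lies in one cluster of each partition, so $1\le w\le M+M'$. The width can be much smaller than this. If each sequence becomes hierarchical after removing $j$ of its partitions, then $w\le 2j+2$, however long the sequences are.
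\end{remark}

The width controls the size of the PD.

\begin{proposition}\label{prop:count}
Each of $\Dgm_k(f)$ and $\Dgm_k(g)$ has at most $B$ off-diagonal points.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

The proof gives a local statement: with a suitable tie-breaking rule, the simplices that meet a set $S$ account for at most $b(S)$ births and $d(S)$ deaths. The simplices that avoid $S$ can be counted by linear algebra. This leads to the following definition.

\begin{definition}[Capacity]\label{def:capacity}
Let $E\subseteq\Sigma$. Let $r_b(E)$ be the dimension of the space obtained by restricting the $k$-cycles of $\Delta X$ to the $k$-simplices in $E$. Let $r_d(E)$ be the dimension of the span of the boundaries of the $(k+1)$-simplices in $E$. Write $E-S:=\{\sigma\in E\mid\sigma\cap S=\emptyset\}$. The \emph{capacity} of $E$ is
\begin{equation}\label{eq:capacity}
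\kappa(E):=\min_{S\subseteq X}\big[b(S)+r_b(E-S)\big]+\min\Big\{B,\ \min_{S\subseteq X}\big[d(S)+r_d(E-S)\big]\Big\}.
\end{equation}
\end{definition}

The functions $r_b$, $r_d$ and $\kappa$ are monotone in $E$, and $\kappa(E)\le r_b(E)+r_d(E)\le|E|$.

\subsection{Stability in Terms of Capacity}\label{sec:main}

For a function $h$ on $\Sigma$, write $\{h>s\}:=\{\sigma\in\Sigma\mid h(\sigma)>s\}$.

\begin{theorem}\label{thm:main}
For any two sequences of partitions of $X$,
\begin{equation}\label{eq:main}
W_q(f,g)^q\;\le\;\int_0^\infty q\,s^{q-1}\Big(\kappa\{f-g>s\}+\kappa\{g-f>s\}\Big)\,ds .
\end{equation}
\end{theorem}
\begin{proof}
The idea is to lower $f$ to $\min(f,g)$ and then raise it to $g$. Every filtration along the way is generated by the clusters in $\mathcal C$, so the capacity bounds the number of coordinates of the PD that are in motion. See Appendix~\ref{app:main} for the full proof.
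\end{proof}

Replacing $\kappa(E)$ by $|E|$ turns the right-hand side of \eqref{eq:main} into the cellular sum. Hence Theorem~\ref{thm:main} implies \eqref{eq:old}. It also shows that most terms of that sum are unnecessary.

\begin{corollary}\label{cor:sparse}
In each of the dimensions $k$ and $k+1$, select $B$ simplices with the largest positive values of $f-g$ and $B$ simplices with the largest positive values of $g-f$ (or all of them, if there are fewer). The selected set $\Sigma^*$ has at most $4N\binom{w-1}{k}$ members, and
\[
W_q(f,g)^q\le\sum_{\sigma\in\Sigma^*}|f(\sigma)-g(\sigma)|^q .
\]
If $k\ge1$, or if the sequences start at the same scale, this sum is at most $\frac{1}{(k+2)!}\|D_{\theta,k+1}-D_{\eta,k+1}\|_q^q$.
\end{corollary}
\begin{proof}
Each of the two summands in \eqref{eq:capacity} is at most $B$, and is at most the number of simplices of the corresponding dimension in $E$. So $\kappa\{f-g>s\}\le|\Sigma^*\cap\{f-g>s\}|$, and likewise for $g-f$. Integration gives the first claim. A $(k+1)$-simplex is the set of entries of $(k+2)!$ tuples in $X^{k+2}$, and a $k$-simplex of $(k+2)!\,(k+1)/2$ tuples. This gives the second claim for $k\ge1$. For $k=0$ and equal starting scales, $f=g$ on vertices, so only edges contribute.
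\end{proof}

\begin{example}[Running example]\label{ex:grid}
Let $X$ be a $p\times p$ grid and $k=1$. Let $\theta$ consist of the rows at scale $0$, the columns at scale $1$ and $\hat1$ at scale $2$, and let $\eta(t)=\theta(t-\epsilon)$ with $0<\epsilon\le1/4$. Then $w=2$ and $B=p^2$. The nerve of the rows and columns is a complete bipartite graph, so $\Dgm_1(f)$ has $(p-1)^2$ off-diagonal points, all equal to $(1,2)$. By Lemma~\ref{lem:retime}, $W_q^q=2(p-1)^2\epsilon^q$. For $p=100$, the coefficients of $\epsilon^q$ are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
True value & Theorem~\ref{thm:main} & Cellular sum & Right-hand side of \eqref{eq:old}\\
\midrule
$19{,}602$ & $\le 20{,}000$ & $\approx1.7\times10^{11}$ & $5\times10^{11}$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{Stability under Changes to Tuples, Elements and Labels}\label{sec:elements}

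Theorem~\ref{thm:main} treats early and late merges separately. If only $|f-g|$ is known, it gives the next three bounds with an extra factor $2$. Other interpolations remove that factor. For $h\colon\Sigma\to[0,\infty]$, put
\begin{equation}\label{eq:R}
R(h):=\int_0^\infty q\,s^{q-1}\big(r_b\{h>s\}+r_d\{h>s\}\big)\,ds .
\end{equation}

\begin{theorem}\label{thm:unsigned}
Any two sequences of partitions of $X$ satisfy the following.
\begin{enumerate}
\item $W_q(f,g)^q\le R(|f-g|)$.
\item If $\delta\colon X\to[0,\infty)$ satisfies $|f(\sigma)-g(\sigma)|\le\max_{x\in\sigma}\delta(x)$ for all $\sigma\in\Sigma$, then
\begin{equation}\label{eq:element}
W_q(f,g)^q\le\sum_{x\in X}\left[\binom{w(x)-1}{k}+\binom{w(x)}{k+1}\right]\delta(x)^q .
\end{equation}
\item If $|f-g|\le\epsilon<\infty$ on $\Sigma$, then
\begin{equation}\label{eq:uniform}
W_q(f,g)^q\le 2B\epsilon^q\le 2N\binom{w-1}{k}\epsilon^q .
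\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:elements}.
\end{proof}

\begin{remark}
Suppose that both sequences start at $t_1$ and agree outside a set $S$ of outliers, which may be assigned arbitrarily at every scale. Then \eqref{eq:element} gives $W_q(f_T,g_T)^q\le(b(S)+d(S))(T-t_1)^q$. Neither $N$ nor the cluster sizes appear in this bound.
\end{remark}

An element that is misplaced at only one scale costs less than an outlier. The \emph{partition distance}, or transfer distance, between two partitions is the least number of elements whose removal makes them equal \citep{Gus02}. The next result shows that the truncated PDs are stable in this distance.

\begin{theorem}\label{thm:labels}
Let $\theta$ and $\eta$ have the same change points $t_1<\dots<t_M<T$. Suppose that $\theta(t_m)$ and $\eta(t_m)$ induce the same partition of $X\setminus S_m$ for each $m$. Then
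\begin{equation}\label{eq:labels}
W_q(f_T,g_T)^q\le2\sum_{m=1}^M(T-t_m)^q\sum_{x\in S_m}\binom{w(x)}{k}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:elements}.
\end{proof}

\begin{example}
Take $\theta$ from Example~\ref{ex:grid}, and now obtain $\eta$ by moving one element $x$ to another column at scale $1$. This changes $2(p-1)$ edges and $(p-1)^2$ triangles by $1$ each, so the cellular sum is $N-1$. Since $w(x)\le3$, the bound \eqref{eq:element} gives $W_q^q\le5$ for every $p$.
\end{example}

\section{Optimality of the Bounds}\label{sec:optimal}

In this section $k\ge1$ and $N\ge k+2$. We first show that the constants above are optimal, or nearly so in the case of labels.

\begin{proposition}\label{prop:sharp}
Let $n\ge k+1$ and $\epsilon>0$.
\begin{enumerate}
\item For every $X$ and every $h\colon\Sigma\to\mathbb R$, there are sequences with $g-f=h$ on $\Sigma$, with $g=f$ elsewhere, and with $W_q(f,g)^q=R(|h|)$.
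\item There are sequences and an element $x$ with $w(x)=n$ for which \eqref{eq:element} applies and is an equality, with $\delta(x)=\epsilon$ and $\delta=0$ elsewhere.
\item For every prime $p\ge n$, there are sequences on $N=p^{k+1}$ elements with $w=n$, $g=f+\epsilon$ and
\[
W_q(f,g)^q\ge\Big(1-\frac{k+1}{p}\Big)\,2N\binom{n-1}{k}\epsilon^q .
\]
\item There are sequences that differ only in the label of one element $x$ at scale $t_M=T-\epsilon$, with $w(x)=n$ and $W_q(f_T,g_T)^q=\binom{n-1}{k}\epsilon^q$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

\begin{remark}
By part 1, $R(|f-g|)$ is the smallest possible bound that depends only on $|f-g|$. Taking $h$ supported on one $(k+1)$-simplex shows that the constant $1/(k+2)!$ in Corollary~\ref{cor:sparse} is optimal. Theorem~\ref{thm:main} is an equality in part 1 whenever $h\ge0$, and also for the sequences constructed in part 2. By part 4, the constant in \eqref{eq:labels} is optimal up to the factor $2n/(n-k)$.
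\end{remark}

For bounded width, we can also determine the worst case for every pattern of errors, up to a factor independent of $N$. It turns out that only errors on disjoint tuples accumulate.

\begin{proposition}\label{prop:packing}
Let $n\ge k+1$ and $h\colon\Sigma\to[0,\infty)$. Let $\Omega_n(h)$ be the supremum of $W_q(f,g)^q$ over all pairs of sequences with $w\le n$ and $|f-g|\le h$ on $\Sigma$. Let $\nu(h)$ be the maximum of $\sum_i h(\sigma_i)^q$ over all families of pairwise disjoint simplices $\sigma_i\in\Sigma$. Then
\[
\frac14\,\nu(h)\;\le\;\Omega_n(h)\;\le\;(k+2)\left[\binom{n-1}{k}+\binom{n}{k+1}\right]\nu(h).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison to Cellular Stability}

The proofs of Theorems~\ref{thm:main} and \ref{thm:unsigned} use only that $f$ and $g$ have the form $\sigma\mapsto\min\{u(C)\mid\sigma\subseteq C\in\mathcal C\}$. They therefore cover overlapping clusters too. In fact, every finite simplicial filtration has this form once $\mathcal C$ contains the simplices that are maximal when they enter. Theorem~\ref{thm:main} thus refines the cellular theorem for all such filtrations.

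\citet{ST20} also give bounds with one term per vertex, for functions determined by their vertex values. Their constants count the cells around a vertex, as do the estimates of \citet{Top26} for changes in Betti numbers. In an MCF this count can have order $N^{k+1}$. The constant in \eqref{eq:element} depends only on $k$ and the width.

\subsection{Comparison to the Nerve-based MCF}

The MCF has the same PDs as the filtered nerve of its clusters \citep[Section~3.1]{SB23}. If $\eta$ only shifts the change points of $\theta$, as in Example~\ref{ex:grid}, one can apply the cellular theorem to their common nerve. For fixed $M$, this already gives a bound linear in $N$. Our results allow the partitions, and hence the nerves, to differ arbitrarily. They also replace $M$ by the local width and identify the optimal constants.

\section{Conclusion and Future Work}

We have shown that the sensitivity of the MCF is controlled by the width of its clusters. For bounded width, uniform errors contribute at most linearly in $N$ to $W_q^q$, and each misplaced element or label contributes an amount independent of $N$.

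Three questions remain open. We do not know whether the two capacities in \eqref{eq:main} can be replaced by the single term $\kappa\{|f-g|>s\}$. Our lower bound for \eqref{eq:uniform} needs $N\ge w^{k+1}$, so better bounds may hold for very large widths. Finally, the exact constant in \eqref{eq:labels} is undetermined.

\appendix

\section{Table of Mathematical Symbols}\label{app:symbols}

\begin{center}
\begin{tabular}{lll}
\toprule
Symbol & Description & Reference\\
\midrule
$f,g$; $f_T,g_T$ & Functions defining the two MCFs; their truncations & Section~\ref{sec:problem}\\
$\Sigma$ & Simplices of dimension $k$ or $k+1$ & Section~\ref{sec:problem}\\
$W_q$ & Wasserstein distance between $k$-dimensional PDs & Section~\ref{sec:problem}\\
$\mathcal C$, $w(x)$, $w$ & Clusters, width of $x$, maximal width & Definition~\ref{def:width}\\
$b(S)$, $d(S)$, $B$ & Bounds on the numbers of births and deaths & Definition~\ref{def:width}\\
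$r_b$, $r_d$, $\kappa$ & Ranks and capacity & Definition~\ref{def:capacity}\\
$R(h)$ & Bound for unrestricted width & Equation~\eqref{eq:R}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Theoretical Results}

We use the terminology and the facts (F1)--(F5) of Appendix~\ref{app:background}.

\subsection{Proofs for Section~\ref{sec:width}}\label{app:width}

Given a total order on $X$, write $X_{\le x}$ and $X_{<x}$ for its initial segments. We call a filtration function $F\colon\Delta X\to\mathbb R$ \emph{adapted} to this order if there are functions $u_x\colon\mathcal C\to\mathbb R\cup\{\infty\}$ such that
\[
F(\sigma)=\min\{u_x(C)\mid\sigma\subseteq C\in\mathcal C\}\qquad\text{whenever }\max\sigma=x .
\]
We sort the simplices by $F$, then by largest vertex, then by dimension, and break remaining ties arbitrarily. This is a compatible order, and the birth and death simplices in the next lemma refer to it.

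\begin{lemma}\label{lem:count}
Let $F$ be adapted to an order on $X$, and let $S$ be a final segment of that order.
\begin{enumerate}
\item At most $d(S)$ death simplices meet $S$.
\item At most $b(S)$ birth simplices meet $S$.
\item Suppose that $t>F(\{x\})$ and that at most one $C\in\mathcal C$ containing $x$ has $u_x(C)=t$. Then the total number of birth and death simplices with value $t$ and largest vertex $x$ is at most $\binom{w(x)}{k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K^t:=\{F\le t\}$. The superscript $t-$ denotes a scale just below $t$, and $K^t|_Y:=K^t\cap\Delta Y$. A simplex meets $S$ exactly when its largest vertex lies in $S$.

\textbf{Step 1: a small model of the lower link.} Fix $x$ and put $n:=w(x)$. Consider
\[
L^t:=\{\rho\subseteq X_{<x}\mid F(\rho\cup\{x\})\le t\}.
\]
For $t\ge F(\{x\})$, this complex contains the empty set. We treat the empty set as a simplex of dimension $-1$, so that the homology $\tilde H_*(L^t)$ is reduced. For smaller $t$, the complex has no simplices and its homology is zero.

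By (F5), the members of $\mathcal C$ containing $x$ can be split into $n$ chains. Let $A_i^t$ be the union of the sets $C\cap X_{<x}$ over those $C$ in the $i$-th chain with $u_x(C)\le t$. These sets are nested, so a non-empty $A_i^t$ equals one of them. Hence the non-empty simplices of $L^t$ form $\bigcup_{i=1}^n\Delta A_i^t$.

Let $\mathcal N_x^t$ be the nerve of $A_1^t,\dots,A_n^t$, with the empty set added when $t\ge F(\{x\})$. It is an increasing family of subsets of $\{1,\dots,n\}$. By (F4), there are isomorphisms
\begin{equation}\label{eq:nerve}
\tilde H_j(L^t)\cong\tilde H_j(\mathcal N_x^t),\qquad\text{natural in }t.
\end{equation}
This includes $j=-1$, where both sides are one-dimensional if $t\ge F(\{x\})$ and all $A_i^t$ are empty, and are zero otherwise.

\textbf{Step 2: parts 1 and 3.} Let $a_j(t)$ be the number of $j$-element sets in $\mathcal N_x^t\setminus\mathcal N_x^{t-}$. Consider the initial segments
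\[
P:=K^{t-}\cup K^t|_{X_{<x}},\qquad Q:=K^{t-}\cup K^t|_{X_{\le x}}
\]
of the order on simplices. The set $Q\setminus P$ consists of the simplices with value $t$ and largest vertex $x$. Deleting $x$ identifies the chain complex of $(Q,P)$ with that of $(L^t,L^{t-})$, up to sign and a shift of degree by one. By \eqref{eq:nerve} and the long exact sequences of the pairs,
\[
\dim H_j(Q,P)=\dim H_{j-1}(\mathcal N_x^t,\mathcal N_x^{t-})\le a_j(t).
\]
A death simplex in $Q\setminus P$ ends a bar that begins in $P$. By (F2), the number of such simplices is at most
\[
\dim\ker\big(H_k(P)\to H_k(Q)\big)\le\dim H_{k+1}(Q,P)\le a_{k+1}(t).
\]
Since $\sum_t a_{k+1}(t)\le\binom{n}{k+1}$, summing over $t$ and $x\in S$ proves part 1.

A birth simplex in $Q\setminus P$ begins a bar that does not end in $Q$. The number of these is at most
\[
\dim\coker\big(H_k(P)\to H_k(Q)\big)\le\dim H_k(Q,P)\le a_k(t).
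\]
Under the hypothesis of part 3, at most one set $A_i$ changes at $t$, and every new member of the nerve contains its index $i$. Thus $a_k(t)+a_{k+1}(t)\le\binom{n-1}{k-1}+\binom{n-1}{k}=\binom nk$, which proves part 3.

\textbf{Step 3: part 2.} Put $Y:=X\setminus S$ and $V^t:=H_k(K^t,K^t|_Y)$. Now let $P:=K^{t-}\cup K^t|_Y$, which is again an initial segment. By (F2), the number of birth simplices of value $t$ that meet $S$ is at most
\begin{align*}
\dim\coker\big(H_k(P)\to H_k(K^t)\big)&=\rank\big(H_k(K^t)\to H_k(K^t,P)\big)\\
&\le\rank\big(V^t\to H_k(K^t,P)\big)=\dim\coker\big(V^{t-}\to V^t\big).
\end{align*}
The inequality holds because the map $H_k(K^t)\to H_k(K^t,P)$ factors through $V^t$. The last equality uses the exact sequence of the triple $(K^t,P,K^t|_Y)$ and the excision isomorphism $H_k(P,K^t|_Y)\cong V^{t-}$. Summing over $t$, it remains to show that $V$ has at most $b(S)$ bars.

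For each $x\in S$ there is an exact sequence of persistence modules
\[
H_k(K^t|_{X_{<x}},K^t|_Y)\to H_k(K^t|_{X_{\le x}},K^t|_Y)\to H_k(K^t|_{X_{\le x}},K^t|_{X_{<x}}).
\]
Deleting $x$ identifies the last term with $\tilde H_{k-1}(L^t)\cong\tilde H_{k-1}(\mathcal N_x^t)$. This is a quotient of the module of reduced $(k-1)$-cycles of $\mathcal N_x^t$. Those cycle spaces increase with $t$ inside the space of reduced $(k-1)$-cycles of the full simplex on $w(x)$ vertices, which has dimension $\binom{w(x)-1}{k}$. So the last term has at most $\binom{w(x)-1}{k}$ bars. Applying (F3) to the elements of $S$ in increasing order completes the proof.
\end{proof}

Taking $S=X$ shows that an adapted function has at most $B$ birth simplices, and hence at most $B$ death simplices.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Appending $\hat1$ beyond the last change point changes neither $\mathcal C$ nor the number of off-diagonal points, so we may assume that $f$ is finite. Let $u_\theta(C)$ be the first scale at which $C$ is a cluster of $\theta$, or $\infty$ if there is none. Then $f$ is adapted to every order, with $u_x=u_\theta$, and Lemma~\ref{lem:count} applies. The same holds for $g$, with $u_\eta$ defined likewise.
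\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\paragraph{Reduction to finite functions.}
It suffices to prove Theorems~\ref{thm:main} and \ref{thm:unsigned} for the truncations $f_T,g_T$. Indeed, truncation leaves $\mathcal C$ unchanged. For $s\ge0$ we have $\{f_T-g_T>s\}\subseteq\{f-g>s\}$, and similarly with $f$ and $g$ exchanged. So truncation preserves the hypotheses and does not increase any right-hand side. If the original right-hand side is finite, it therefore bounds $W_q(f_T,g_T)^q$ for all large $T$.

The truncated PDs arise by replacing infinite deaths by $T$, except for one point when $k=0$. For large $T$, a matching of bounded cost must match the points with death $T$ among themselves. It then gives a matching of the original PDs with the same cost. We thus assume below that both sequences end in $\hat1$.

\paragraph{Paths of filtrations.}
A \emph{path} is a family $(F_s)_{s\in J}$ of filtration functions on a compact interval $J$. We require each map $s\mapsto F_s(\sigma)$ to be continuous and piecewise affine, with finitely many pieces and slopes in $\{-1,0,1\}$.

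After removing finitely many parameters, $J$ splits into open intervals on which all these maps are affine and any two of them either coincide or never meet. We call the remaining parameters \emph{regular}. A simplex \emph{moves} at a regular $s$ if its slope is non-zero. Let $m(s)$ be the number of birth and death simplices of $F_s$ that move.

At a regular parameter, simplices with equal values have equal slopes. So the number of moving birth simplices with a given value does not depend on the compatible order, and neither does the number of moving death simplices. We may therefore bound each of these numbers using a different order.

\begin{lemma}\label{lem:path}
Let $(F_s)_{s\in J}$ be a path from $F$ to $F'$. Suppose either that $J=[0,\ell]$, or that $J=[-\ell,\ell]$ and $F_s$ is non-increasing in $s$ for $s\le0$ and non-decreasing for $s\ge0$. Then
\[
W_q(F,F')^q\le\int_J q\,|s|^{q-1}m(s)\,ds .
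\]
\end{lemma}
\begin{proof}
On the closure of each interval of regular parameters, a single order is compatible with every $F_s$. Its bars trace affine segments in the extended plane, whose off-diagonal points at parameter $s$ are those of $\Dgm_k(F_s)$. Discard the segments that lie in the diagonal. The others avoid the diagonal on the open interval.

At each parameter between two intervals, join the segments arriving at an off-diagonal point bijectively to those leaving it. This produces finitely many arcs. Each arc starts in $\Dgm_k(F)$ and ends in $\Dgm_k(F')$, possibly on the diagonal, and every off-diagonal point of these two PDs is used exactly once. Matching the ends of each arc gives
\[
W_q(F,F')^q\le\sum_\gamma|\gamma_{\mathrm{end}}-\gamma_{\mathrm{start}}|^q,
\]
where $\gamma$ runs over the finite coordinates of the arcs.

Let $J_\gamma^+$ and $J_\gamma^-$ be the sets of positive and of negative regular parameters at which $\gamma$ moves, and let $|J_\gamma^\pm|$ be their measures. In the first case $J_\gamma^-$ is empty. In the second case $\gamma$ moves in opposite directions on the two sets. In both cases,
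\[
|\gamma_{\mathrm{end}}-\gamma_{\mathrm{start}}|^q\le|J_\gamma^+|^q+|J_\gamma^-|^q\le\int_{J_\gamma^+\cup J_\gamma^-}q\,|s|^{q-1}\,ds .
\]
The last step holds because $s^{q-1}$ is non-decreasing on $(0,\infty)$, so that its integral over a set of measure $a$ is at least its integral over $(0,a)$. Exactly $m(s)$ coordinates move at a regular $s$, so summing over $\gamma$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell:=\max_{\Delta X}|f-g|$ and define
\begin{equation}\label{eq:path}
F_s:=\begin{cases}\min(f,\;g+|s|),&-\ell\le s\le0,\\ \min(f+s,\;g),&0\le s\le\ell.\end{cases}
\end{equation}
This is a path from $f$ to $g$ of the second kind in Lemma~\ref{lem:path}. Fix a regular $s>0$. Then $F_s$ is adapted to every order on $X$, with $u_x=\min(u_\theta+s,u_\eta)$. The moving simplices in $\Sigma$ form the set $E=\{g-f>s\}$.

Given $S\subseteq X$, order $X$ so that $S$ is a final segment. By Lemma~\ref{lem:count}, at most $b(S)$ moving birth simplices meet $S$. The others lie in $E-S$, and by (F1) each is the last simplex of a cycle. The restrictions of these cycles to $E-S$ have distinct last simplices and are therefore linearly independent. So at most $b(S)+r_b(E-S)$ birth simplices move.

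Similarly, at most $d(S)$ moving death simplices meet $S$. The others lie in $E-S$ and have independent boundaries by (F1). So at most $d(S)+r_d(E-S)$ death simplices move. There are also at most $B$ death simplices in total.

Choosing $S$ separately for births and for deaths gives $m(s)\le\kappa\{g-f>s\}$. By symmetry, $m(s)\le\kappa\{f-g>|s|\}$ for regular $s<0$. Lemma~\ref{lem:path} now gives \eqref{eq:main}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:elements}}\label{app:elements}

For real $a,a'$ and $s\ge0$, let $\mu_s(a,a')$ be the median of $a-s$, $a'$ and $a+s$. As $s$ grows, it travels from $a$ to $a'$ at unit speed and then stays at $a'$. For fixed $s$, it is non-decreasing in $a$ and in $a'$.

\begin{proof}[Proof of Theorem~\ref{thm:unsigned}]
\textbf{Part 1.} The functions $F_s:=\mu_s(f,g)$, $0\le s\le\max|f-g|$, form a path from $f$ to $g$. At a regular $s$, the moving simplices in $\Sigma$ form $E=\{|f-g|>s\}$. As in the previous proof, (F1) gives $m(s)\le r_b(E)+r_d(E)$, and Lemma~\ref{lem:path} applies.

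\textbf{Part 2.} The path of part 1 need not be adapted, so we interpolate on initial segments of clusters instead. Order $X$ so that $\delta$ is non-decreasing, and choose $t_0$ below all change points. For $A\subseteq X$, put
\[
\hat f(A):=\max\big(\{t_0\}\cup\{f(\tau)\mid\tau\in\Sigma,\ \tau\subseteq A\}\big),
\]
and define $\hat g$ likewise. Both are monotone in $A$. The hypothesis gives
\begin{equation}\label{eq:hat}
|\hat f(A)-\hat g(A)|\le\delta(x)\qquad\text{for }A\subseteq X_{\le x}.
\end{equation}
For $0\le s\le\ell:=\max\delta$ and a simplex $\sigma$ with largest vertex $x$, define
\[
F_s(\sigma):=\min_{\sigma\subseteq C\in\mathcal C}\ \mu_s\big(\hat f(C\cap X_{\le x}),\,\hat g(C\cap X_{\le x})\big).
\]
Passing to a face of $\sigma$ can only enlarge the range of the minimum and shrink the sets $C\cap X_{\le x}$. So $(F_s)$ is a path of filtration functions, each adapted to the chosen order.

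Let $\sigma\in\Sigma$. Every set $C\cap X_{\le x}$ in the minimum contains $\sigma$, so $F_0(\sigma)\ge f(\sigma)$. Choosing for $C$ the cluster of $\theta(f(\sigma))$ that contains $\sigma$ gives the reverse inequality. Hence $F_0=f$ on $\Sigma$. By \eqref{eq:hat} and the same argument, $F_\ell=g$ on $\Sigma$. A $k$-dimensional PD depends only on the values on $\Sigma$, so $W_q(F_0,F_\ell)=W_q(f,g)$.

By \eqref{eq:hat}, $F_s(\sigma)$ is constant for $s\ge\delta(\max\sigma)$. So every simplex that moves at a regular $s$ meets the final segment $S=\{x\mid\delta(x)>s\}$. Lemma~\ref{lem:count} gives $m(s)\le b(S)+d(S)$, and Lemma~\ref{lem:path} gives \eqref{eq:element}.

\textbf{Part 3.} Use the path of part 2 with $\delta\equiv\epsilon$, together with the bound $m(s)\le2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Append $\hat1$ at scale $T$ and use the path \eqref{eq:path} for $f_T,g_T$. Let $s>0$ be regular and not a difference of two of $t_1,\dots,t_M,T$.

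A moving simplex $\sigma$ satisfies $f_T(\sigma)+s<g_T(\sigma)\le T$. So $f(\sigma)=t_m$ for some $m$ with $s<T-t_m$, and $g(\sigma)>t_m$. Then $\sigma$ lies in a cluster of $\theta(t_m)$ but in no cluster of $\eta(t_m)$, so it meets $S_m$. Its value is $t:=t_m+s$.

Fix this $m$, order $X$ so that $S_m$ is a final segment, and let $x\in S_m$. We have $F_s(\{x\})=t_1<t$. Since $t$ is not a change point, the equation $\min(u_\theta(C)+s,u_\eta(C))=t$ forces $C\in\theta(t_m)$, and only one such cluster contains $x$. By part 3 of Lemma~\ref{lem:count}, at most $\sum_{x\in S_m}\binom{w(x)}k$ moving birth and death simplices have value $t$. Hence
\[
m(s)\le\sum_{j:\;s<T-t_j}\ \sum_{x\in S_j}\binom{w(x)}{k}.
\]
The same bound holds for negative parameters, with $|s|$ in place of $s$. Lemma~\ref{lem:path} gives \eqref{eq:labels}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:optimal}}\label{app:optimal}

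Recall that $k\ge1$ in this section. We first compute the effect of small shifts of the change points.

\begin{lemma}\label{lem:retime}
Let $\theta$ end in $\hat1$ and have its change points $t_m$ in $\Lambda\mathbb Z$, where $\Lambda>0$. Let $\eta$ have the same partitions at the scales $t_m+h_m$, where $|h_m|\le\Lambda/4$. Then $W_q(f,g)^q=\sum_m e_m|h_m|^q$, where $e_m$ is the number of births and deaths of $\Dgm_k(f)$ at $t_m$.
\end{lemma}
\begin{proof}
Each off-diagonal point $p=(t_i,t_j)$ of $\Dgm_k(f)$ becomes the point $p'=(t_i+h_i,t_j+h_j)$ of $\Dgm_k(g)$, and this matching has the stated cost. No point of $(\Lambda\mathbb Z)^2$ is closer to $p'$ than $p$. The distance from $p'$ to the diagonal is at least $2^{1/q}\Lambda/4\ge\|p-p'\|_q$. So the matching is optimal.
\end{proof}

A \emph{list} $C_1,\dots,C_r$ of subsets of $X$ defines a sequence of partitions as follows. It starts with $\hat0$ at scale $0$, consists of $C_j$ and singletons at scale $j\Lambda$, and ends with $\hat1$ at scale $(r+1)\Lambda$. We always take $\Lambda$ to be at least four times the largest shift.

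\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\textbf{Part 1.} List all $(k-1)$-simplices, then the $k$-simplices in increasing order of $|h|$, then the $(k+1)$-simplices in decreasing order of $|h|$. Obtain $\eta$ by shifting the entry of each $\sigma\in\Sigma$ by $h(\sigma)$. Every $\sigma\in\Sigma$ enters alone, so $g-f$ is as required.

The $k$-simplices with $|h|>s$ come last among the $k$-simplices. The number of births among them is therefore the codimension, in the space of all $k$-cycles, of the cycles that avoid them. This codimension is $r_b\{|h|>s\}$. The $(k+1)$-simplices with $|h|>s$ come first among the $(k+1)$-simplices, so they include $r_d\{|h|>s\}$ deaths. Lemma~\ref{lem:retime} gives $W_q(f,g)^q=R(|h|)$.

\textbf{Part 2.} Let $X$ consist of $x$ and one element $y_I$ for each $I\subseteq\{1,\dots,n\}$ with $|I|\in\{k,k+1\}$. Put
\[
A_i:=\{y_I\mid i\in I\},\qquad A_i':=\{y_I\mid i\in I,\ |I|=k\}.
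\]
Let $\theta$ be given by the following list, which has three stages:
\[
A_1,\dots,A_n;\qquad A_1'\cup\{x\},\dots,A_n'\cup\{x\};\qquad A_1\cup\{x\},\dots,A_n\cup\{x\}.
\]
The clusters containing $x$ are covered by $n$ chains, and those of the second stage are pairwise incomparable because $1\le k<n$. So $w(x)=n$.

Put $G:=\bigcup_i\Delta A_i$ and $G':=\bigcup_i\Delta A_i'$. The corresponding nerves are the $k$-skeleton and the $(k-1)$-skeleton of the simplex on $n$ vertices. By (F4), the $k$-th Betti number $\beta_k$ of the MCF is $\binom{n-1}{k+1}$ after the first stage. After the second stage the complex is $G$ with a cone over $G'$, so $\beta_k=\dim H_k(G,G')=\binom{n}{k+1}$. After the third stage it is a cone, so $\beta_k=0$.

Hence the second stage contains at least $\binom n{k+1}-\binom{n-1}{k+1}=\binom{n-1}k$ births, and the third contains at least $\binom n{k+1}$ deaths. Obtain $\eta$ by delaying these two stages by $\epsilon$. Only simplices containing $x$ are affected, so \eqref{eq:element} applies with the stated $\delta$. Lemma~\ref{lem:retime} gives the reverse inequality.

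\textbf{Part 3.} We use the code of \citet{RS60}. Let $X$ be the set of polynomials of degree at most $k$ over the field with $p$ elements, and fix $n$ distinct points of that field. At scale $i\Lambda$, $1\le i\le n$, group the polynomials by their value at the $i$-th point. End with $\hat1$ at scale $(n+1)\Lambda$, and let $\eta(t)=\theta(t-\epsilon)$. Each element lies in $n$ distinct proper clusters of equal size, so $w=n$.

The nerve of the first $n$ partitions is a union of $N$ simplices with $n$ vertices each, one for each polynomial. By interpolation, it has $\binom n{k+1}N$ simplices of dimension $k$ and $\binom nkN/p$ of dimension $k-1$. The $k$-boundaries within one of the $N$ simplices span a space of dimension $\binom{n-1}{k+1}$. By (F4), the Betti number at scale $n\Lambda$ therefore satisfies
\[
\beta_k\ge\binom n{k+1}N-\binom nk\frac Np-\binom{n-1}{k+1}N=N\binom{n-1}k\Big(1-\frac{n}{(n-k)p}\Big).
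\]
The PD has at least $\beta_k$ off-diagonal points, so Lemma~\ref{lem:retime} gives $W_q(f,g)^q\ge2\beta_k\epsilon^q$. The claim follows from $n/(n-k)\le k+1$.

\textbf{Part 4.} Take $\theta$ from part 2 without its final $\hat1$, so that $A_n\cup\{x\}$ enters at the last change point $t_M$, and put $T:=t_M+\epsilon$. Obtain $\eta$ by making $x$ a singleton at $t_M$.

Just before $t_M$, the complex is $G$ with a cone over $G'':=\Delta A_n'\cup\bigcup_{i<n}\Delta A_i$. The nerve for $G''$ is the $k$-skeleton without its $k$-simplices that contain $n$. So $\beta_k=\dim H_k(G,G'')=\binom{n-1}k$. All these classes die at $t_M$ for $f_T$. Since $\eta(t_M)$ adds no simplex, they die at $T$ for $g_T$. The PDs agree otherwise, and the argument of Lemma~\ref{lem:retime} gives $W_q(f_T,g_T)^q=\binom{n-1}k\epsilon^q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
\textbf{Upper bound.} Go through $\Sigma$ in decreasing order of $h$, and keep each simplex that is disjoint from those already kept. Put $\delta(x):=h(\sigma)$ if $x$ lies in a kept simplex $\sigma$, and $\delta(x):=0$ otherwise. Every $\tau\in\Sigma$ meets a kept simplex $\sigma$ with $h(\sigma)\ge h(\tau)$, so $h(\tau)\le\max_{x\in\tau}\delta(x)$. Also $\sum_x\delta(x)^q\le(k+2)\nu(h)$. The bound follows from \eqref{eq:element}.

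\textbf{Lower bound.} Suppose that the simplices $\sigma_i\in\Sigma$ lie in pairwise disjoint sets $P_i$ of size $k+2$. For each $i$ in turn, list the $k$-faces of $P_i$ and then $P_i$ itself. If $\sigma_i$ is a $k$-face, list it last among those faces. Each $P_i$ contributes one bar, which begins or ends at $\sigma_i$. Obtain $\eta$ by delaying each $\sigma_i$ by $h(\sigma_i)$. No other simplex changes its value, and $w\le k+1$. Lemma~\ref{lem:retime} gives $\Omega_n(h)\ge\sum_ih(\sigma_i)^q$.

Take a family attaining $\nu(h)$, and write $\nu(h)=\nu_k+\nu_{k+1}$ according to dimension. Its $(k+1)$-simplices give $\Omega_n(h)\ge\nu_{k+1}$. If it has $r$ simplices of dimension $k$, then $r(k+1)\le N$. Since $N\ge k+2$ and $k\ge1$,
\[
\Big\lfloor\frac N{k+2}\Big\rfloor\ge\frac{N}{2(k+2)}\ge\frac r3 .
\]
Keep the $\min(r,\lfloor N/(k+2)\rfloor)$ of them with the largest $h$. There are enough other elements to extend these to disjoint sets of size $k+2$, so $\Omega_n(h)\ge\nu_k/3$. Hence $\nu(h)\le4\,\Omega_n(h)$.
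\end{proof}

\section{Theoretical Background}\label{app:background}

A \emph{filtration function} is a map $F\colon\Delta X\to\mathbb R$ that is non-decreasing under inclusion. A total order on $\Delta X$ is \emph{compatible} with $F$ if $F$ is non-decreasing along it and every simplex comes after its proper faces.

Adding the simplices one at a time in such an order gives a $k$-dimensional barcode. Each bar begins at a $k$-simplex $\sigma$ and ends at a $(k+1)$-simplex $\tau$, except for one infinite bar when $k=0$. The off-diagonal points of $\Dgm_k(F)$ are the pairs $(F(\sigma),F(\tau))$ with $F(\sigma)<F(\tau)$, together with the point of the infinite bar. We reserve the terms \emph{birth simplex} and \emph{death simplex} for the simplices of these off-diagonal points. See \citet{EH10} for this and for (F1) and (F2).

\begin{itemize}
\item[(F1)] Every birth simplex is the last simplex of some $k$-cycle. The boundaries of the death simplices are linearly independent.

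\item[(F2)] Let $P\subseteq Q$ be initial segments of a compatible order. The dimension of the kernel of $H_k(P)\to H_k(Q)$ is the number of bars that begin in $P$ and end in $Q\setminus P$. The dimension of the cokernel is the number of bars that begin in $Q\setminus P$ and do not end in $Q$.

\item[(F3)] For the persistence modules used here, passing to a submodule or quotient does not increase the number of bars. If $U\to V\to U'$ is exact, then $V$ has at most as many bars as $U$ and $U'$ together. Indeed, the number of bars is the minimal number of generators of the associated module over a polynomial ring in one variable \citep{ZC05}. This number does not increase for quotients, is subadditive for extensions, and does not increase for submodules because the ring is a principal ideal domain.

\item[(F4)] \emph{Functorial nerve theorem} \citep[Theorem~4.8]{BKRR23}. Let $A_1^t,\dots,A_n^t$ be finite sets that increase with $t$. Their nerve consists of the non-empty $I\subseteq\{1,\dots,n\}$ with $\bigcap_{i\in I}A_i^t\ne\emptyset$. It is connected to $\bigcup_i\Delta A_i^t$ by homotopy equivalences that are natural in $t$. Hence the two filtrations have isomorphic reduced persistence modules, and their relative homology groups between any two scales have equal dimensions.

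\item[(F5)] \emph{Dilworth's theorem} \citep{Dil50}. A finite partially ordered set whose largest antichain has $n$ elements can be partitioned into $n$ chains.
\end{itemize}

\end{document}
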